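\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On extending partial priorities by sorting: a short proof of a theorem of Kitahara and Okumura}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We study finite school choice problems in which the priority of every school is a partial order. Kitahara and Okumura (2023) prove that, given stable matchings that form a chain under Pareto dominance, the priorities can be extended to total orders so that the whole chain remains stable. We give a short and self-contained proof of this theorem. Each school sorts the students by two explicitly defined numbers, and the two required properties of the resulting order are checked directly from the definitions. The same argument yields a necessary and sufficient condition for an arbitrary set of stable matchings to remain stable under a single extension profile.

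\newpage

\section{Introduction}

The rules that determine priorities in school choice often leave some pairs of students unranked, whereas the deferred acceptance (hereafter DA) algorithm of Gale and Shapley (1962) takes total orders as its input. Completing the priorities adds fairness constraints, and hence may destroy stable matchings. It is therefore natural to ask which stable matchings can survive a completion, and which of them can survive together.

For a single matching, the answer is well known. Erdil and Ergin (2008) observe that, under weak order priorities, each stable matching survives some tiebreaking. Kuvalekar (2023, Proposition 2) gives the corresponding result for one-to-one markets with partially ordered preferences; see also Manlove (2002) on such markets. Kitahara and Okumura (2023, Theorem 1) treat several matchings at once. They show that, under partial order priorities, stable matchings that are ranked by Pareto dominance all survive one and the same completion. They apply this theorem to tiebreaking rules and to the efficiency adjusted DA mechanism, and continue the latter analysis in Kitahara and Okumura (2026).

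To our knowledge, theirs is the only earlier proof of the theorem for more than one matching. It is indirect. It first adds to each priority relation all the comparisons that the matchings require. It then shows that the enlarged relation is asymmetric, and rules out a shortest cycle by a case analysis on the matchings from which the edges of the cycle come. Finally, it appeals to an extension theorem for acyclic relations.

We instead write the total orders down. Arrange the matchings from the worst to the best. At each school, label a student by the last matching at which she, or someone with priority over her, would like to move to that school. Sort the students by this label, and break ties by the number of students who have priority over them. The result extends the priority by transitivity, and keeps the matchings fair because an admitted student always has a smaller label than a student who would like her seat. The proof needs no cycles, case analysis, induction or extension theorem.

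The ingredients are familiar. That a Pareto improvement shrinks the set of students who would like to move to a school is used by Erdil and Ergin (2008). Counting the elements above a given one is a standard way to extend a finite partial order, and our sorting is an instance of the standard fact that any nested order ideals are initial segments of some linear extension (see Stanley (2012, Section 3.5)). The labels act like the scores in the cutoff description of stable matchings (see Azevedo and Leshno (2016)). Our contribution is the choice of label, which makes one sorting serve the entire chain. None of these results is assumed in the proof.

We close with two applications, both for partial order priorities. First, we recall how the theorem describes the set of stable matchings. Second, we characterize the sets of stable matchings, Pareto ranked or not, that survive a common completion.

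\section{Model and Results}

We use the model and notation of Kitahara and Okumura (2023). A \textbf{partial order} is an asymmetric and transitive binary relation. It is a \textbf{total order} if it ranks every two distinct elements.

There are a finite set $I$ of students and a finite set $S$ of schools. The preference $P_{i}$ of student $i$ is a total order on $S\cup \{\emptyset \}$, where $\emptyset $ is the outside option. We write $aR_{i}b$ if $aP_{i}b$ or $a=b$. School $s$ has $q_{s}\geq 1$ seats and a \textbf{priority relation} $\succ _{s}$ on $I$, where $(i,j)\in {\succ _{s}}$ is read as ``$i$ has priority over $j$ at $s$.'' We write $\succ $ for the profile $(\succ _{s})_{s\in S}$ and $\mathcal{P}$ for the set of partial orders on $I$.

A \textbf{matching} $\mu $ gives each student $i$ an assignment $\mu (i)\in S\cup \{\emptyset \}$, in such a way that the set $\mu (s)$ of students assigned to $s$ has at most $q_{s}$ members.\footnote{Capacities play no role in the proofs below.} Student $i$ \textbf{desires} $s$ at $\mu $ if $sP_{i}\mu (i)$. A matching $\mu $ is

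\begin{description}
\item \textbf{individually rational} if $\mu (i)R_{i}\emptyset $ for every student $i$,

\item \textbf{non-wasteful} if $|\mu (s)|=q_{s}$ whenever some student desires $s$ at $\mu $,

\item \textbf{fair} for $\succ $ if, whenever $\mu (i)=s\in S$ and $j$ desires $s$ at $\mu $, we have $(j,i)\notin {\succ _{s}}$,

\item \textbf{stable} for $\succ $ if it has all three of these properties.
\end{description}

A matching $\mu ^{\prime }$ \textbf{Pareto dominates} $\mu $ if $\mu ^{\prime }\neq \mu $ and $\mu ^{\prime }(i)R_{i}\mu (i)$ for every student $i$. An \textbf{extension} of $\succ _{s}$ is a total order on $I$ that contains $\succ _{s}$, and $\mathcal{E}(\succ )$ denotes the set of profiles consisting of one extension for each school.

We now state and prove the main result.

\begin{theorem}[Kitahara and Okumura (2023)]
Let ${\succ }\in \mathcal{P}^{|S|}$ and $K\geq 1$. Let $\mu _{1},\cdots ,\mu _{K}$ be stable matchings for $\succ $, each of which Pareto dominates all those with a smaller index. Then some ${\succ ^{\ast }}\in \mathcal{E}(\succ )$ makes every one of $\mu _{1},\cdots ,\mu _{K}$ stable.
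\end{theorem}

\textbf{Proof.} Fix a school $s$. For each student $i$, let
\begin{equation*}
U_{s}(i)=\{i\}\cup \{h\in I\mid (h,i)\in {\succ _{s}}\},
\end{equation*}
and let $t_{s}(i)$ be the largest $k$ such that some member of $U_{s}(i)$ desires $s$ at $\mu _{k}$, or $0$ if there is no such $k$. Let $\succ _{s}^{\ast }$ list the students, from the top, in increasing order of $t_{s}(i)$, breaking ties in increasing order of $|U_{s}(i)|$ and any remaining ties arbitrarily.

First, suppose $(i,j)\in {\succ _{s}}$. Then $U_{s}(i)\subsetneq U_{s}(j)$ by transitivity and asymmetry. Hence $t_{s}(i)\leq t_{s}(j)$ and $|U_{s}(i)|<|U_{s}(j)|$, so that $(i,j)\in {\succ _{s}^{\ast }}$. Thus, $\succ _{s}^{\ast }$ is an extension of $\succ _{s}$.

Second, suppose that $\mu _{k}(i)=s$ and $j$ desires $s$ at $\mu _{k}$. Since $i$ is assigned to $s$ and $\mu _{k}$ is fair for $\succ $, no member of $U_{s}(i)$ desires $s$ at $\mu _{k}$. None does so at a later matching either, because every student is weakly better off there. Hence $t_{s}(i)<k\leq t_{s}(j)$, so that $(i,j)\in {\succ _{s}^{\ast }}$.

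As $s$ is arbitrary, every $\mu _{k}$ is fair for ${\succ ^{\ast }}=(\succ _{s}^{\ast })_{s\in S}\in \mathcal{E}(\succ )$. The other two conditions of stability do not involve priorities. \textbf{Q.E.D.}

\bigskip

The acyclicity lemma that occupies most of the original proof (Kitahara and Okumura (2023, Lemma 2)) now comes as a by-product. Their enlarged relation consists exactly of the pairs $(i,j)$ considered in our two steps, and is therefore contained in the total order $\succ _{s}^{\ast }$.

The following example illustrates the construction.

\bigskip

\textbf{Example 1.} Let $I=\{i_{1},i_{2},i_{3},i_{4}\}$, $S=\{s,s^{\prime }\}$ and $q_{s}=q_{s^{\prime }}=1$. Listing total orders from the top, let
\begin{gather*}
P_{i_{1}}:s^{\prime }\ s\ \emptyset ,\quad P_{i_{2}}:s\ s^{\prime }\ \emptyset ,\quad P_{i_{3}}:s\ \emptyset \ s^{\prime },\quad P_{i_{4}}:\emptyset \ s\ s^{\prime }, \\
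{\succ _{s}}=\{(i_{3},i_{4})\},\quad {\succ _{s^{\prime }}}=\emptyset .
\end{gather*}
Let $\mu _{1}$ assign $i_{1}$ to $s$ and $i_{2}$ to $s^{\prime }$, leaving the others unmatched, and let $\mu _{2}$ exchange these two seats. Both are stable for $\succ $, and $\mu _{2}$ Pareto dominates $\mu _{1}$. The labels of $i_{1},i_{2},i_{3},i_{4}$ are $0,1,2,2$ at $s$ and $1,0,0,0$ at $s^{\prime }$. Thus, we may take
\begin{equation*}
{\succ _{s}^{\ast }}:i_{1}\ i_{2}\ i_{3}\ i_{4},\qquad {\succ _{s^{\prime }}^{\ast }}:i_{2}\ i_{3}\ i_{4}\ i_{1}.
\end{equation*}
Student $i_{4}$ never desires $s$, but inherits the label $2$ from $i_{3}$. If only her own desires were counted, she would be placed above $i_{3}$, contrary to $\succ _{s}$.

\section{Applications}

\subsection{Stable and student optimal stable matchings}

Let $\mathcal{S}^{\succ }$ be the set of stable matchings for $\succ $. Let $f^{\succ }$ be the set of \textbf{student optimal} ones; that is, the members of $\mathcal{S}^{\succ }$ that no member of $\mathcal{S}^{\succ }$ Pareto dominates. The next result is due to Erdil and Ergin (2008) for weak orders and to Kitahara and Okumura (2023, Corollary 2) for partial orders.

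\begin{corollary}
If ${\succ }\in \mathcal{P}^{|S|}$, then
\begin{equation*}
\mathcal{S}^{\succ }=\bigcup_{{\succ ^{\prime }}\in \mathcal{E}(\succ )}\mathcal{S}^{\succ ^{\prime }}\quad \text{and}\quad f^{\succ }\subseteq \bigcup_{{\succ ^{\prime }}\in \mathcal{E}(\succ )}f^{\succ ^{\prime }}.
\end{equation*}
\end{corollary}

\textbf{Proof.} Fairness for ${\succ ^{\prime }}\in \mathcal{E}(\succ )$ implies fairness for $\succ $, and so $\mathcal{S}^{\succ ^{\prime }}\subseteq \mathcal{S}^{\succ }$. Conversely, by Theorem 1 with $K=1$, each $\mu \in \mathcal{S}^{\succ }$ belongs to $\mathcal{S}^{\succ ^{\ast }}$ for some ${\succ ^{\ast }}\in \mathcal{E}(\succ )$. If $\mu $ is undominated in $\mathcal{S}^{\succ }$, then it is also undominated in the subset $\mathcal{S}^{\succ ^{\ast }}$. \textbf{Q.E.D.}

\subsection{Matchings that are not Pareto ranked}

The proof of Theorem 1 treats each school separately and uses Pareto dominance only once. What it needs at that point is also necessary.

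\begin{proposition}
Let ${\succ }\in \mathcal{P}^{|S|}$, and let $\mathcal{M}\subseteq \mathcal{S}^{\succ }$ consist of $K\geq 1$ matchings. There is ${\succ ^{\ast }}\in \mathcal{E}(\succ )$ with $\mathcal{M}\subseteq \mathcal{S}^{\succ ^{\ast }}$ if and only if, for each school $s$, there is a numbering $\mu _{1},\cdots ,\mu _{K}$ of $\mathcal{M}$, possibly depending on $s$, such that
\begin{equation}
\text{if }\mu _{k}(i)=s\text{ and }l\geq k\text{, then no member of }U_{s}(i)\text{ desires }s\text{ at }\mu _{l}.  \label{cond}
\end{equation}
\end{proposition}

\textbf{Proof.} First, we show the ``if'' part. Construct $\succ _{s}^{\ast }$ as in the proof of Theorem 1, using the numbering for $s$. The first step of that proof is unchanged. In the second step, (\ref{cond}) gives $t_{s}(i)<k$, and $k\leq t_{s}(j)$ holds as before.

Second, we show the ``only if'' part. Fix $s$, and let $r(i)$ be the position of $i$ in $\succ _{s}^{\ast }$, the top position being $1$. For $\mu \in \mathcal{M}$, let $c(\mu )$ be the largest value of $r$ on $\mu (s)$, or $0$ if $\mu (s)$ is empty. Since $\mu $ is fair for $\succ ^{\ast }$, every student $h$ who desires $s$ at $\mu $ satisfies $r(h)>c(\mu )$. Number $\mathcal{M}$ so that $c(\mu _{1})\leq \cdots \leq c(\mu _{K})$. If $\mu _{k}(i)=s$, $l\geq k$ and $h\in U_{s}(i)$, then
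\begin{equation*}
r(h)\leq r(i)\leq c(\mu _{k})\leq c(\mu _{l}),
\end{equation*}
and hence $h$ does not desire $s$ at $\mu _{l}$. \textbf{Q.E.D.}

\bigskip

Therefore, under partial order priorities, whenever some extension profile keeps a set of matchings stable, our sorting produces such a profile once the matchings are suitably numbered at each school. For a Pareto ranked set, the numbering from the worst to the best works at all schools.

\section*{References}

\begin{description}
\item Azevedo, E.M., Leshno, J.D. 2016. A supply and demand framework for two-sided matching markets. J Polit Econ 124(5), 1235--1268.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in school choice. Am Econ Rev 98(3), 669--689.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of marriage. Am Math Mon 69(1), 9--15.

\item Kitahara, M., Okumura, Y. 2023. On extensions of partial priorities in school choice. arXiv preprint, first posted in May 2023.

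\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders. Available at arXiv:2609.12543

\item Kuvalekar, A. 2023. Matching with incomplete preferences. Available at arXiv:2212.02613

\item Manlove, D.F. 2002. The structure of stable marriage with indifference. Discrete Appl Math 122, 167--181.

\item Stanley, R.P. 2012. Enumerative Combinatorics, Volume 1, second edition. Cambridge University Press.
\end{description}

\end{document}
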